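\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\spn}{\operatorname{sp}}

\title{\Large\bfseries From Full Coverage to Partial Coverage: Finite-Time Guarantees for Average-Reward Q-Learning without Explicit Pessimism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

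\begin{abstract}
Finite-time guarantees for average-reward $Q$-learning require the data to cover all state--action pairs, and they deteriorate with the frequency of the rarest pair. Offline reinforcement learning avoids this requirement by subtracting confidence bounds from the estimates. We show that no such modification is needed. Consider undiscounted $Q$-learning with the visit-count stepsizes $\alpha/(N_k(s,a)+h)$ analyzed by Chen and Nanda, run on rewards that are shifted to be positive. Under their span contraction assumption with factor $\beta$, for any stationary behavior policy and suitable $\alpha$ and $h$, the greedy policy of the last iterate is $\epsilon$-optimal after $\tO(\chi^*(1-\beta)^{-9/2}\epsilon^{-2})$ samples, plus a term of order $1/\epsilon$. The coefficient $\chi^*$ depends only on how well the data cover one optimal policy, and it is at most $|\cS|$ times the single-policy concentrability coefficient. The dependence on $\chi^*$ and $\epsilon$ is optimal up to logarithms. A restart construction extends the result to all finite discounted MDPs. The mechanism is that the iterates drift upward while the offset $h$ makes rarely visited pairs lag, which acts as a penalty of order $h/N_k(s,a)$. The proof combines a maximum principle for dynamics with arbitrarily slow coordinates and a bound on the stochastic error of each entry relative to its lag.
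\end{abstract}

\section{Introduction}
Reinforcement learning (RL) often has to work with data recorded under a policy that the learner did not choose. For a system that runs continuously, such as a queueing network or an inventory, the natural objective is the long-run average reward \cite{puterman}. Records of such systems are unbalanced. Sensible decisions appear many times, while most other decisions appear rarely or never.

$Q$-learning \cite{watkins} is attractive in this setting because it reads the data once and stores no model. Chen and Nanda \cite{chennanda} gave the first last-iterate finite-time analysis of its asynchronous average-reward version. Their algorithm sets the discount factor to one and uses stepsizes based on visit counts. When the Bellman operator contracts the span seminorm by a factor $\beta$, it estimates the optimal $Q$-function to accuracy $\epsilon$ from
\[
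\tO\big(|\cS|^3|\cA|^3D_{\min}^{-2}(1-\beta)^{-5}\epsilon^{-2}\big)
\]
samples, where $D_{\min}$ is the frequency of the rarest state--action pair. One rare pair makes this bound useless, even if no good policy uses that pair.

A dependence on $D_{\min}$ is unavoidable for estimating the whole $Q$-function, but not for finding a good policy. Offline RL needs coverage of only one optimal policy, provided that the algorithm is pessimistic about what it has rarely seen \cite{jin,rashidinejad}. Accordingly, the known variants of $Q$-learning with this property subtract a confidence bound in each update and force the value estimates to be monotone \cite{shi,yan}. This leads to our question: can $Q$-learning attain the optimal $\epsilon^{-2}$ rate under single-policy coverage with its update rule left unchanged?

\subsection{Main Contributions}
We answer this question affirmatively for the algorithm of \cite{chennanda}.

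\paragraph{Finite-Time Analysis under Partial Coverage.} We keep the contraction assumption of \cite{chennanda} and remove their assumption on the behavior policy. The greedy policy of the last iterate is $\epsilon$-optimal after $\tO(\chi^*(1-\beta)^{-9/2}\epsilon^{-2})$ samples, up to a lower-order term (cf.\ Theorem~\ref{thm:main} and Corollary~\ref{co:sc}). Here $\chi^*$ is the average, under an optimal policy, of the inverse frequency with which the data take that policy's actions. It can be small when $D_{\min}=0$. Since $\chi^*\le 1/D_{\min}$, the bound also improves the policy guarantee that follows from \cite{chennanda} under full coverage. No algorithm can improve the factor $\chi^*\epsilon^{-2}$ (cf.\ Proposition~\ref{prop:lower}). The result carries over to arbitrary discounted MDPs (cf.\ Corollary~\ref{co:disc}). To our knowledge, it is the first $\epsilon^{-2}$ guarantee under single-policy coverage for $Q$-learning without a penalty term, a regularizer, or a monotonicity step.

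\paragraph{Adaptive Stepsizes as Implicit Pessimism.} In \cite{chennanda}, the offset $h$ serves to keep the stepsizes below one, and the growth of the iterates along the all-ones vector is a side effect. We show that these two features together act as a penalty proportional to $h/N$ on a pair with $N$ visits (cf.\ Proposition~\ref{prop:penalty}). When $h$ is of order $1/\epsilon$, this penalty dominates the statistical error up to an additive $\epsilon$.

\paragraph{Technical Contributions.} Without full coverage, the mean dynamics have no useful contraction rate, and many entries stay far from their optimal values. We prove a maximum principle in which the contraction can pause only while an extremal quantity decreases at a definite speed (cf.\ Lemma~\ref{le:max}). We then bound the stochastic error of each entry by a small fraction of that entry's lag (cf.\ Proposition~\ref{prop:track}). This relative bound allows us to analyze the greedy policy of the last iterate.

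\subsection{Related Literature}
\paragraph{Average-Reward Q-Learning.} Visit-count stepsizes go back to the asymptotic theory in \cite{borkar,abounadi}. The closest work to ours is \cite{chennanda}. We take from it the algorithm and the view of its stepsizes as importance weights. Subsequent work has weakened the contraction assumption to reachability \cite{lazy} and has treated weakly communicating MDPs \cite{kar,leeryu}. Other model-free methods obtain sharper dependence on the bias span \cite{sharpness}. These results rely on sampling every action in every recurrent state. So do the sharp analyses of standard discounted $Q$-learning \cite{li,peng}.

\paragraph{Offline RL.} Single-policy coverage is sufficient for model-based pessimistic methods \cite{rashidinejad,settling}, for regularized primal--dual methods \cite{zhan}, and for $Q$-learning with lower confidence bounds in episodic and discounted problems \cite{shi,yan}. For the average reward, \cite{gabbianelli} gives a primal--dual method, and \cite{zurek} gives a model-based pessimistic method with optimal dependence on the bias span. The best of these methods have a better horizon dependence than our bound. Our contribution is that the unmodified update already has the optimal dependence on coverage and accuracy.

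\paragraph{Initialization and Reward Shifts.} Initial values were used to drive exploration in \cite{evendar}. Sun et al.\ \cite{sun} proposed a positive reward shift as a way to make deep offline RL conservative and supported it with experiments. Lee and Oh \cite{leeoh} showed that an explicit bonus of order $1/N$ suffices for minimax-optimal exploration. The penalty that we identify has the same shape and the opposite sign. Our proof also uses two standard ideas: comparison by monotonicity \cite{wainwright} and control of variances through squared value functions \cite{azar}.

\section{From Average-Reward RL to Single-Policy Coverage}
This section introduces the model, the data, and our measure of coverage.

\subsection{Background on Average-Reward RL}
Consider an MDP with finite state space $\cS$ and finite action space $\cA$. We write $i=(s,a)$ for a pair, $s_i$ for its state, and $P_if=\sum_{s'}p(s'|i)f(s')$. The rewards satisfy $R_i\in[1,2]$. Any bounded reward can be brought to this range by an increasing affine map, which does not change the ranking of policies. The Bellman operator is $[\cH(Q)](i)=R_i+P_i\max_aQ(\cdot,a)$, and $\spn(Q)=(\max Q-\min Q)/2$. We use the contraction assumption of \cite{chennanda}.

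\begin{assumption}\label{as:contraction}
For some $\beta\in(0,1)$ and all $Q,Q'$, we have $\spn(\cH(Q)-\cH(Q'))\le\beta\spn(Q-Q')$.
\end{assumption}

Fix any $H\ge\max\{2,1/(1-\beta)\}$. Taking $Q$ to be the indicator of a set of states and $Q'=0$ shows that any two transition laws are within total variation distance $\beta$. Hence
\begin{align}\label{eq:overlap}
\sum_s\min\{p(s|i),p(s|i')\}\ge 1/H\qquad\text{for all pairs } i,i'.
\end{align}
Every stationary policy $\pi$ therefore has a unique stationary distribution $d^\pi$, which its chain approaches to within $e^{-l/H}$ in total variation after $l$ steps. Let $r^\pi$ be its average reward, and let $r^*\in[1,2]$ be the optimal average reward.

The Bellman equation $\cH(Q^*)-Q^*=r^*\one$ has a solution \cite{puterman}, and Assumption~\ref{as:contraction} gives $\max Q^*-\min Q^*\le H$. We normalize $\max Q^*=0$ and put $V^*(s)=\max_aQ^*(s,a)\in[-H,0]$ and $\Delta_i=V^*(s_i)-Q^*(i)\in[0,H]$. For every pair $i$ and deterministic policy $\pi$,
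\begin{align}\label{eq:gap}
R_i+P_iV^*-V^*(s_i)=r^*-\Delta_i,\qquad r^*-r^\pi=\sum_sd^\pi(s)\Delta_{(s,\pi(s))}.
\end{align}

\subsection{The Data and Their Coverage}
The $k$-th sample consists of a pair $I_k$, its reward, and a next state $S_k'$. Let $\cF_k$ be generated by the first $k-1$ samples. Given $\cF_k$ and $I_k$, the state $S_k'$ has law $p(\cdot|I_k)$. Throughout, there are a distribution $D$ on pairs and a number $\tmix\in[1,H]$ such that
\begin{align}\label{eq:data}
|\mathbb P(I_{k+l}=i\mid\cF_k)-D_i|\le e^{-l/\tmix}\qquad\text{for all } i,\ k\ge1,\ l\ge0.
\end{align}
Independent samples from $D$ satisfy \eqref{eq:data} with $\tmix=1$. By \eqref{eq:overlap}, a single trajectory of \emph{any} stationary behavior policy satisfies it with $\tmix=H$, where $D$ is the stationary distribution of the pairs. Entries of $D$ may vanish.

For a deterministic optimal policy $\pi^*$, define (with $0/0=0$)
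\[
\chi^*=\sum_s\frac{d^{\pi^*}(s)}{D_{(s,\pi^*(s))}}.
\]
The largest term of this sum is the usual single-policy concentrability coefficient $C^*$. Thus $\chi^*\le\min\{|\cS|C^*,1/D_{\min}\}$. For instance, if a fraction $p$ of the data comes from an optimal policy, then $\chi^*\le|\cS|/p$ regardless of the remaining data.

\section{Q-Learning with Partial Coverage}
This section states the algorithm and our main results.

\subsection{Algorithm}
Algorithm~\ref{alg} is the first algorithm of \cite{chennanda}, started from zero. Their second algorithm subtracts a constant from the whole table after each step. It produces the same greedy policies, so our results apply to it as well.

\begin{algorithm}[ht]\caption{$Q$-Learning with Visit-Count Stepsizes}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$, $\alpha$, and $h$. Set $Q_1=0$.
\FOR{$k=1,\dots,K-1$}
\STATE Read the $k$-th sample, put $i=I_k$, and let $N_k(i)=\sum_{l\le k}\one_{\{I_l=i\}}$.
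\STATE Set $Q_{k+1}(i)=Q_k(i)+\frac{\alpha}{N_k(i)+h}\big(R_i+\max_aQ_k(S_k',a)-Q_k(i)\big)$, and keep all other entries.
\ENDFOR
\STATE \textbf{Output:} any deterministic policy $\pi_K$ that is greedy for $Q_K$.
\end{algorithmic}
\end{algorithm}

\subsection{Finite-Time Analysis}
\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ for which the following holds under Assumption~\ref{as:contraction}. Let $\delta\in(0,1)$, let $\ell\ge C_0\log(|\cS||\cA|HK/\delta)$ be an integer, and run Algorithm~\ref{alg} with
\[
\alpha=\ell^4H,\qquad h\ge\ell^{24}H^4\tmix .
\]
Let $\pi$ be any deterministic policy such that
\begin{align}\label{eq:g}
g:=r^*-r^\pi+\sum_sd^\pi(s)\min\Big\{\frac{h}{KD_{(s,\pi(s))}},\,H\Big\}\le1 .
\end{align}
Then both statements below hold with probability at least $1-\delta$.
\begin{enumerate}[(1)]
\item The output policy satisfies
\[
r^*-r^{\pi_K}\le\ell^{11}\sqrt H\,g+\ell^{23}H^4/h.
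\]
\item There is a random number $c$ such that
\begin{align*}
Q_K(i)-c&\le V^*(s_i)-\frac{h}{4(KD_i+h)}\quad\text{for every pair } i,\\
\sum_sd^\pi(s)\big[V^*(s)+c-Q_K(s,\pi(s))\big]&\le\ell^{11}Hg+\ell^{23}H^4/h.
\end{align*}
\end{enumerate}
\end{theorem}

Section~\ref{sec:proof} contains the proof. The algorithm does not know $\pi$ or $D$. The number of pairs enters only through $\ell$, and the error bounds do not involve the frequencies of pairs that $\pi$ does not use. Because of the truncation in \eqref{eq:g}, even $\pi$ may be uncovered on a set of small stationary probability. Part (2) says that, up to a common shift, every entry is pessimistic by an amount determined by its coverage, while the entries of $\pi$ are accurate on average.

\begin{corollary}\label{co:sc}
Let $\epsilon\in(0,1]$, and choose $h=\ell^{24}H^4(1/\epsilon+\tmix)$ in Theorem~\ref{thm:main}. Then $r^*-r^{\pi_K}\le\epsilon$ with probability at least $1-\delta$, using
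\[
K=\tO\Big(\chi^*H^{9/2}\Big(\frac1{\epsilon^2}+\frac{\tmix}{\epsilon}\Big)\Big)
\]
samples.
\end{corollary}

A standard two-point argument shows that the leading dependence on coverage and accuracy is optimal.

\begin{proposition}\label{prop:lower}
Let $\chi\ge4$ and $\epsilon\le1/40$. Suppose that an algorithm returns an $\epsilon$-optimal stationary policy with probability at least $3/4$ on every instance with $\beta=1/2$, independent samples, and $\chi^*\le\chi$. Then it needs $\Omega(\chi/\epsilon^2)$ samples.
\end{proposition}

\paragraph{The Discounted Setting.} Every discounted problem can be converted into one that satisfies Assumption~\ref{as:contraction}. Consider an arbitrary finite MDP with rewards in $[0,1]$, discount factor $\gamma\ge1/2$, and initial state $s_0$. Define $\chi^*_\gamma$ like $\chi^*$, using the normalized discounted occupancy of an optimal policy started at $s_0$.

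\begin{corollary}\label{co:disc}
Given independent samples from $D$, add one to each reward, replace each next state by $s_0$ independently with probability $1-\gamma$, and run Algorithm~\ref{alg}. For $\epsilon\in(0,1/(1-\gamma)]$ and suitable $\alpha$ and $h$, we have $V_\gamma^*(s_0)-V_\gamma^{\pi_K}(s_0)\le\epsilon$ with probability at least $1-\delta$, using $\tO(\chi^*_\gamma(1-\gamma)^{-13/2}\epsilon^{-2})$ samples.
\end{corollary}

These three statements are proved in Appendix~\ref{ap:A}.

\section{The Role of the Offset and the Drift}\label{sec:role}
We now explain where the pessimism comes from. This section is not used in the proof of Theorem~\ref{thm:main}.

\subsection{Q-Learning with an Offset: Implicit Pessimism}
At time $k$, pair $i$ has about $N_i=kD_i$ visits. Its expected stepsize per iteration is then about $(\alpha/k)\cdot N_i/(N_i+h)$. If $h=0$, all pairs move at the same speed, which is the importance sampling effect found in \cite{chennanda}. If $h>0$, the correction is incomplete. Unequal speeds change the equation that undiscounted $Q$-learning solves \cite{chennanda}. For these particular speeds, the change has a simple form.

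\begin{proposition}\label{prop:penalty}
Let $N_i>0$, and let $\Lambda$ be diagonal with entries $N_i/(N_i+h)$. Then $\spn(\Lambda(\cH(Q)-Q))=0$ if and only if there is $\rho>0$ with
\[
Q(i)+\rho=R_i-\frac{\rho h}{N_i}+P_i\max_aQ(\cdot,a)\qquad\text{for all } i.
\]
\end{proposition}

This is the Bellman equation for the penalized rewards $R_i-\rho h/N_i$, where $\rho$ is the common speed at which the table rises. The proof is in Appendix~\ref{ap:A}.

The following informal calculation explains the rate. The statistical error at pair $i$ is of order $N_i^{-1/2}\le h/N_i+1/(4h)$, so the penalty covers it up to $1/h$. An optimal policy pays an average penalty of order $h\chi^*/K$. Taking $h\approx1/\epsilon$ gives $K\approx\chi^*/\epsilon^2$. By comparison, simply discarding pairs with fewer than $\epsilon^{-2}$ visits can remove mass $\chi^*/(K\epsilon^2)$ from the optimal policy, which would lead to $\epsilon^{-3}$.

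\subsection{The Sign of the Drift}
The penalty is proportional to the drift. A reward shift therefore affects the algorithm, although it does not affect the control problem.

\begin{example}
Take one state and two actions with rewards $-1$ and $-2$, and suppose that the data contain only the first action. Then $\chi^*=1$. For any $0<\alpha\le h$ and $K\ge2$, the first entry of $Q_K$ is negative and the second is zero, so the output is the suboptimal action. After adding $3$ to both rewards, the output is optimal.
\end{example}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Throughout, $C$ denotes an absolute constant that may change from line to line. We choose $C_0$ so that $\ell$ exceeds every absolute constant that we need. Put
\[
B=\ell\alpha=\ell^5H,\qquad\theta=\frac1{\ell^2H},\qquad\epsilon_0=\frac{4\ell^2B^4}{h}\le\frac4{\ell^2},\qquad t_k=\alpha\log k,\qquad T=t_K .
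\]
Then $B\le e^\ell$ and $T\le B/20$. Since $\min\{h/K,H\}\le g\le1<H$, we also have $K\ge h$ and $g\ge h/K\ge e^{-\ell}$.

\subsection{A Reformulation in Logarithmic Time}
We measure how far each entry lags behind a table that rises at speed $r^*$:
\[
Z_k(i)=V^*(s_i)+r^*t_k+H+1-Q_k(i),\qquad Z_k(s)=\min_aZ_k(s,a).
\]
Thus $Z_1(i)\in[1,H+1]$, and the greedy actions minimize $Z_k(s,\cdot)$. Let $\xi_i(s)=V^*(s)-P_iV^*$. By \eqref{eq:gap}, the algorithm becomes
\begin{align}\label{eq:Z}
Z_{k+1}(i)=Z_k(i)+r^*(t_{k+1}-t_k)+\frac{\alpha\one_{\{I_k=i\}}}{N_k(i)+h}\big[\Delta_i-r^*-\xi_i(S_k')+Z_k(S_k')-Z_k(i)\big].
\end{align}
The speed of pair $i$ at time $t$ is
\[
\lambda_i(t)=\frac{D_ie^{t/\alpha}}{D_ie^{t/\alpha}+h},\qquad\text{which satisfies}\qquad\dot\lambda_i=\frac{\lambda_i(1-\lambda_i)}{\alpha}.
\]
The mean dynamics of \eqref{eq:Z} are
\begin{align}\label{eq:ode}
\dot z_i=r^*-\lambda_iu_i,\qquad u_i:=r^*-\Delta_i+z_i-P_iz,\qquad z(t,s):=\min_az_{(s,a)}(t).
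\end{align}
The right-hand side is Lipschitz in $z$, so solutions exist and are unique. Adding a constant to a solution gives another solution.

A \emph{field} $f$ consists of pair values $f_i(t)$ and state values $f(t,s)$. A solution of \eqref{eq:ode} is a field. So is a function of the state, with pair values $f(s_i)$. Sums and functions of fields are formed separately for pair values and for state values. Define the linear operator
\[
\cL f_i=\dot f_i-\lambda_i(P_if-f_i),
\]
where $P_i$ acts on the state values. Equation \eqref{eq:ode} then reads
\begin{align}\label{eq:Lz}
\cL z_i=\lambda_i\Delta_i+r^*(1-\lambda_i).
\end{align}

\subsection{A Maximum Principle for the Analysis}
The speeds $\lambda_i$ can be arbitrarily small. The last term of \eqref{eq:Lz} is large exactly when they are, and the next definition records this compensation.

\begin{definition}
Let $f$ be a field with Lipschitz pair values, indexed by a nonempty set of pairs, and let $M_f(t)=\max_if_i(t)$. Suppose that $\max_sf(t,s)\le M_f(t)$ for almost every $t$. We call $f$ a \emph{subsolution with margin} $\vartheta\in[0,\infty)$ if, for almost every $t$, each $i$ attaining $M_f(t)$ satisfies
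\[
\cL f_i\le-\vartheta(1-\lambda_i).
\]
We say that the margin is infinite if each such $i$ instead satisfies $\dot f_i\le P_if-f_i$.
\end{definition}

\begin{lemma}\label{le:max}
If $f$ is a subsolution, then $M_f$ is nonincreasing. Moreover, let $f$ and $\tilde f$ be subsolutions with margins $\vartheta,\tilde\vartheta\in(0,\infty]$ whose state values satisfy $f+\tilde f\le0$, and let $W=M_f+M_{\tilde f}$. If $t<t'$ and $W(t')>0$, then
\[
W(t')\le W(t)\exp\Big(-\frac1H\Big[t'-t-\frac{M_f(t)-M_f(t')}{\vartheta}-\frac{M_{\tilde f}(t)-M_{\tilde f}(t')}{\tilde\vartheta}\Big]\Big).
\]
\end{lemma}

See Appendix~\ref{pf:max} for the proof. We call the sum of the two subtracted fractions the \emph{lost time}. As a first application, $-z$ is a subsolution by \eqref{eq:Lz}, so $\min_iz_i$ is nondecreasing along every solution of \eqref{eq:ode}.

We will also use $\psi(v)=v-v^2/(4B)$, whose derivative is at least $1/2$ on $[0,B]$. Let $z$ be a solution with values in $[0,B]$. Expanding $\psi$ around $z_i$ gives
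\begin{align}\label{eq:psi}
\cL\psi(z)_i=\psi'(z_i)\cL z_i+\frac{\lambda_i}{4B}P_i(z-z_i)^2\ \ge\ \frac{\lambda_i\Delta_i+1-\lambda_i}{2}+\frac{\lambda_i}{4B}P_i(z-z_i)^2 .
\end{align}
Here and below, $P_if^2$ denotes the mean of the square. Lemma~\ref{le:max} and \eqref{eq:psi} yield the following description of the mean dynamics, proved in Appendix~\ref{pf:mean}.

\begin{proposition}\label{prop:mean}
Let $\bar z$ solve \eqref{eq:ode} with $\bar z(0)=Z_1$. Then $1\le\bar z\le B/4$ on $[0,T]$. Moreover, there is a deterministic solution $x$, equal to $\bar z$ minus a constant, such that:
\begin{enumerate}[(1)]
\item $(1-\lambda_i(t))/2\le x_i(t)\le B/4$ for all $i$ and all $t\in[T-\alpha/2,T]$;
\item $\sum_sd^\pi(s)\,x_{(s,\pi(s))}(T)\le3\ell^6\alpha g$;
\item $\Delta_i+P_ix(T,\cdot)\le(1+\theta)x_i(T)+13\ell^8\sqrt B\,g$ for all $i$.
\end{enumerate}
\end{proposition}

Part (3) holds at every pair, whether or not it is covered. It says that a pair with a small lag has a small gap and leads on average to states with a small lag.

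\subsection{Absorbing the Noise}
The next proposition compares the algorithm with its mean dynamics. An entry may have a large error, but only in proportion to its lag. The proof is in Appendix~\ref{pf:track}.

\begin{proposition}\label{prop:track}
Fix $k_\circ\le K$ and an $\cF_{k_\circ}$-measurable number $c$. Let $z$ solve \eqref{eq:ode} with $z(t_{k_\circ})=Z_{k_\circ}-c$. With probability at least $1-e^{-\ell/2}$, the following implication holds. If $z_i(t_{k_\circ})\ge(1-\lambda_i(t_{k_\circ}))/4$ for all $i$, and $z\le B$ on $[t_{k_\circ},T]$, then
\[
|Z_k(i)-c-z_i(t_k)|\le\frac{z_i(t_k)}{2B}+\epsilon_0\qquad\text{for all } i\text{ and } k_\circ\le k\le K.
\]
\end{proposition}

\subsection{Solving the Recursion}
Applied from $k_\circ=1$, Proposition~\ref{prop:track} gives only constant accuracy, because the whole table accumulates a lag early in the run. We remove this common error by restarting the comparison $\ell$ times.

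For $n=0,\dots,\ell$, let $k_n=\lceil Ke^{-(\ell-n)/(2\ell)}\rceil$ and $\theta_n=\theta+n/B\le2\theta$. Then $t_{k_0}\ge T-\alpha/2$ and $k_\ell=K$. Since $K\ge h$, we also have $t_{k_{n+1}}-t_{k_n}\ge\alpha/(4\ell)=\ell^3H/4$. Define the $\cF_{k_n}$-measurable numbers
\[
c_n=\min_i\big[Z_{k_n}(i)-(1-\theta_n)x_i(t_{k_n})\big],\qquad
\Phi_n=\max_i\big[Z_{k_n}(i)-(1+\theta_n)x_i(t_{k_n})\big]-c_n .
\]
We work on the event that the implication in Proposition~\ref{prop:track} holds for $(k_\circ,c)=(1,0)$ and for every $(k_n,c_n)$ with $n<\ell$. This event has probability at least $1-(\ell+1)e^{-\ell/2}\ge1-\delta$.

The first application gives $\|Z_k-\bar z(t_k)\|_\infty\le1$ for all $k\le K$. Since $x(t_{k_0})\ge0$, it follows that $\Phi_0\le2$.

Suppose that $\Phi_n\le2$, and let $z$ solve \eqref{eq:ode} from $Z_{k_n}-c_n$ at time $t_{k_n}$. Consider
\[
f=z-(1+\theta_n)x,\qquad\tilde f=(1-\theta_n)x-z .
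\]
A difference of minima is at most the maximum of the differences. Together with \eqref{eq:Lz}, this shows that both fields are subsolutions with margin $\theta$. Their state values add up to $-2\theta_nx\le0$, and their initial maxima are $\Phi_n$ and $0$. If $W(t_{k_{n+1}})>0$, the lost time is at most $2/\theta=2\ell^2H$. Lemma~\ref{le:max} therefore gives, in either case,
\[
(M_f+M_{\tilde f})(t_{k_{n+1}})\le2e^{2\ell^2-\ell^3/4}\le e^{-2\ell}.
\]

Write $\Phi_n^+=\max\{\Phi_n,0\}$. Since $M_f$ is nonincreasing, $z\le2x+\Phi_n^+\le B$ up to time $T$. At time $t_{k_n}$, we have $z_i\ge x_i/2\ge(1-\lambda_i)/4$. Proposition~\ref{prop:track} thus applies and bounds the error at pair $i$ by $x_i/B+\Phi_n^+/(2B)+\epsilon_0$. Passing from $\theta_n$ to $\theta_{n+1}$ absorbs the first of these terms, so
\[
\Phi_{n+1}\le e^{-2\ell}+\Phi_n^+/B+2\epsilon_0\le2 .
\]
Iterating gives $\Phi_\ell\le g+3\epsilon_0$. From now on, write $x$ for $x(T)$. We have shown that
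\begin{align}\label{eq:sandwich}
(1-2\theta)x_i\le Z_K(i)-c_\ell\le(1+2\theta)x_i+g+3\epsilon_0\qquad\text{for all } i.
\end{align}
Part (2) of Theorem~\ref{thm:main} follows from \eqref{eq:sandwich} and Proposition~\ref{prop:mean}~(1)--(2), with $c=r^*T+H+1-c_\ell$.

\subsection{Bounding the Loss of the Greedy Policy}
Let $i=(s,\pi_K(s))$. This pair minimizes $Z_K(s,\cdot)$, so \eqref{eq:sandwich} gives
\[
(1-2\theta)x_i\le(1+2\theta)x(s)+g+3\epsilon_0 .
\]
Let $P$ be the transition matrix of $\pi_K$ and $d$ its stationary distribution. By Proposition~\ref{prop:mean}~(3),
\begin{align}\label{eq:greedy}
\Delta_{(s,\pi_K(s))}+Px(s)\le(1+6\theta)x(s)+\epsilon_1,\qquad\epsilon_1:=15\ell^8\sqrt B\,g+6\epsilon_0 .
\end{align}
Averaging over $d$ and using \eqref{eq:gap}, we obtain $r^*-r^{\pi_K}\le6\theta\,d^\top x+\epsilon_1$.

To bound $d^\top x$, let $J=\lceil2\ell H\rceil$, so that $\theta J\le3/\ell$. Dropping $\Delta\ge0$ from \eqref{eq:greedy} and iterating gives
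\[
P^Jx\le(1+6\theta)^J(x+J\epsilon_1)\le2(x+J\epsilon_1).
\]
Evaluate this at a state that minimizes $x$. Proposition~\ref{prop:mean}~(2) and the mixing of $P$ yield
\[
d^\top x\le6\ell^6\alpha g+2J\epsilon_1+Be^{-2\ell}.
\]
Since $\theta\alpha=\ell^2$, we conclude that
\[
r^*-r^{\pi_K}\le C\ell^8g+2\epsilon_1\le\ell^{11}\sqrt H\,g+\ell^{23}H^4/h .
\]
This proves Theorem~\ref{thm:main}. \qed

\section{Discussion on the Assumptions}
\paragraph{The Contraction Assumption.} Some restriction on the MDP is necessary. Without uniform mixing, coverage of the stationary distribution of an optimal policy is insufficient for any algorithm, and its transient states must be covered as well \cite{zurek}. We use Assumption~\ref{as:contraction} to bound $Q^*$, to obtain mixing, and to prove Lemma~\ref{le:max}. We have not extended that lemma to multi-step contraction or to the reachability condition of \cite{lazy}.

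\paragraph{The Comparison Policy.} Theorem~\ref{thm:main} is informative when some nearly optimal policy is covered, since it multiplies $r^*-r^\pi$ by $\tO(\sqrt H)$. It does not show that the last iterate competes with an arbitrary covered policy. The proof does allow the action set to depend on the state. If the actions available to the behavior policy are known, the theorem can therefore be applied to the MDP restricted to those actions.

\section{Conclusion}
We showed that undiscounted $Q$-learning with visit-count stepsizes learns from partial coverage with the optimal dependence on coverage and accuracy. It needs positive rewards and suitable values of $\alpha$ and $h$, but no change to the update. Two directions remain open.
\begin{enumerate}[(1)]
\item The factor $H^{9/2}$ is larger than what model-based methods attain, and we have not optimized the logarithmic factors. The exact horizon dependence of Algorithm~\ref{alg} is unknown.
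\item The parameters require an upper bound on $1/(1-\beta)$ and a target accuracy. It would be useful to have a schedule that attains the same rate at all times without these inputs.
\end{enumerate}

\appendix
\begin{center}{\LARGE\bfseries Appendices}\end{center}

\section{Proofs of the Remaining Results in Sections 3 and \ref{sec:role}}\label{ap:A}
\subsection{Proof of Corollary \ref{co:sc}}
Take $\pi=\pi^*$, so that $g\le h\chi^*/K$. If $K\ge2\ell^{11}\sqrt H\,h\chi^*/\epsilon$, then $g\le1$, and each term in Theorem~\ref{thm:main}~(1) is at most $\epsilon/2$. The smallest admissible $\ell$ is logarithmic in $K$, so this condition holds for a $K$ of the stated order. \qed

\subsection{Proof of Proposition \ref{prop:lower}}
Let $\cS=\{0,1\}$, $\cA=\{1,2,3\}$, and $R_{(s,a)}=1+s$. From either state, the three actions lead to state $1$ with probabilities $1/2\pm10\epsilon$, $1/2$, and $1/4$, respectively. The sign distinguishes two instances. Let $D_{(s,1)}=D_{(s,2)}=1/\chi$, and put the remaining mass on action $3$. Both instances have $\beta\le1/2$ and $\chi^*=\chi$.

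Under every policy, both states have stationary probability at least $1/4$. An $\epsilon$-optimal policy therefore takes action $1$ in state $0$ with probability at least $0.6$ in the first instance and at most $0.4$ in the second. Hence it identifies the sign. The Kullback--Leibler divergence between the laws of $K$ samples is at most $CK\epsilon^2/\chi$. By Pinsker's inequality, success probability $3/4$ in both instances requires $K=\Omega(\chi/\epsilon^2)$. \qed

\subsection{Proof of Corollary \ref{co:disc}}
The modified samples come from the kernel $\gamma p(\cdot|i)+(1-\gamma)\one_{\{\cdot=s_0\}}$, which satisfies Assumption~\ref{as:contraction} with $\beta=\gamma$. The stationary distribution of a policy in this MDP equals its normalized discounted occupancy in the original one. Thus $r^\pi=1+(1-\gamma)V^\pi_\gamma(s_0)$ and $\chi^*=\chi^*_\gamma$. Apply Corollary~\ref{co:sc} with $\tmix=1$ and accuracy $(1-\gamma)\epsilon$. \qed

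\subsection{Proof of Proposition \ref{prop:penalty}}
The span vanishes if and only if $[\cH(Q)-Q](i)=\rho(1+h/N_i)$ for some $\rho$ and all $i$, which is the displayed equation. At a pair minimizing $Q$, we have $[\cH(Q)-Q](i)\ge R_i>0$. Hence $\rho>0$. \qed

\section{Proofs of the Technical Results in Section \ref{sec:proof}}
We repeatedly use the following fact. For almost every $t$, the derivative of the maximum or minimum of finitely many Lipschitz functions equals the derivative of each function attaining it.

\subsection{Proof of Lemma \ref{le:max}}\label{pf:max}
For almost every time, a maximizing pair $i$ satisfies
\begin{align}\label{eq:Mdot}
\dot M_f\le-\lambda_iP_i(M_f-f)-\vartheta(1-\lambda_i).
\end{align}
If the margin is infinite, read $\lambda_i=1$ and omit the last term. Both terms on the right are nonpositive, which proves the first claim.

For the second claim, $W$ is positive on $[t,t']$ because it is nonincreasing. Let $i$ and $i'$ attain $M_f$ and $M_{\tilde f}$. By \eqref{eq:overlap} and $f+\tilde f\le0$,
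\[
P_i(M_f-f)+P_{i'}(M_{\tilde f}-\tilde f)\ge\sum_s\min\{p(s|i),p(s|i')\}\big(W-f(s)-\tilde f(s)\big)\ge W/H .
\]
Therefore $\dot W\le-\min\{\lambda_i,\lambda_{i'}\}W/H$. Using \eqref{eq:Mdot} again,
\[
\min\{\lambda_i,\lambda_{i'}\}\ge1-(1-\lambda_i)-(1-\lambda_{i'})\ge1+\dot M_f/\vartheta+\dot M_{\tilde f}/\tilde\vartheta .
\]
Integrating the resulting bound on the derivative of $\log W$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:mean}}\label{pf:mean}
Let $u_i$ be defined by \eqref{eq:ode} along $\bar z$. Let $w$ be the field of time derivatives of $\bar z$, so that $w_i=r^*-\lambda_iu_i$. For almost every $t$, the state value $w(t,s)$ equals $w_i(t)$ for each pair $i$ at $s$ that minimizes $\bar z$.

\paragraph{Step One: The Mean Table Only Rises.} By \eqref{eq:gap}, $u_i(0)=R_i>0$. Also
\[
\dot u_i=w_i-P_iw=-\lambda_iu_i+P_i(r^*-w).
\]
While all $u_i$ are nonnegative, so is the last term, and then $\dot u_i\ge-u_i$. Hence $u_i>0$ and $w_i\le2$ at all times. Since $\min_i\bar z_i$ is nondecreasing, $1\le\bar z\le H+1+2T\le B/4$.

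Moreover, $-w_i\le u_i-r^*\le\bar z_i-P_i\bar z$. Thus $-\bar z$ is a subsolution with infinite margin.

Let $t_*=T-\alpha/2-1$ and $x=\bar z-\min_i\bar z_i(t_*)$. After time $t_*$, we have $x\ge0$, so \eqref{eq:Lz} gives $\dot x_i\ge-x_i+1-\lambda_i$. Since $1-\lambda_i$ is nonincreasing and $1-e^{-1}\ge1/2$, integrating over one unit of time proves Part (1).

\paragraph{Step Two: The Comparison Policy Keeps Up.} For $i=(s,\pi(s))$, let
\[
G(s)=\Delta_i+\min\{h/(KD_i),H\}\in[0,2H].
\]
Its mean under $d^\pi$ is $g$. Let $P_\pi$ be the transition matrix of $\pi$, and let $\varphi$ be $\sum_{l\ge0}(P_\pi^lG-g)$, shifted so that $\min\varphi=0$. By \eqref{eq:overlap}, the series converges and $\max\varphi\le2H^2$. It satisfies $\varphi=G-g+P_\pi\varphi$.

On $[T-\alpha,T]$, consider the following field, with pair values indexed only by the pairs of $\pi$:
\[
f=\bar z-\ell^6\big(\varphi+g\,(t-T+\alpha)\big).
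\]
Its state values are at most $M_f$. A pair with $h/(KD_i)\ge H$ has $\varphi(s_i)\ge H-g\ge H/2$, and so $\ell^6\varphi(s_i)>B$. It cannot attain $M_f$, as we see by comparing it with a pair at which $\varphi=0$.

At any other pair of $\pi$, we have $\lambda_ih/(KD_i)=(1-\lambda_i)e^{t/\alpha}/K\ge(1-\lambda_i)/e$. Hence
\[
\cL f_i=\lambda_i\Delta_i+r^*(1-\lambda_i)-\ell^6\big(\lambda_iG(s_i)+(1-\lambda_i)g\big)\le-\ell^5(1-\lambda_i).
\]
So $f$ is a subsolution with margin $\ell^5$.

Apply Lemma~\ref{le:max} to $f$ and $\tilde f=-\bar z$ on $[T-\alpha,t_*]$. Initially, $M_f$ and $W$ are at most $B$. If $W(t_*)>0$, then $M_f(t_*)>0$, so the lost time is at most $B/\ell^5=H$. The interval has length $\ell^4H/2-1$, and therefore $W(t_*)\le e^{-\ell}\le g$. Since $M_f(T)\le M_f(t_*)$, we obtain
\[
x_{(s,\pi(s))}(T)\le g+\ell^6(\varphi(s)+\alpha g).
\]
Finally, $P_\pi\varphi\le\varphi+g$. Iterating this inequality $J=\lceil2\ell H\rceil$ times from a zero of $\varphi$ gives
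\[
\sum_sd^\pi(s)\varphi(s)\le Jg+2H^2e^{-2\ell}\le\alpha g .
\]
Part (2) follows. In particular, $m:=\min_ix_i(T)\le3\ell^6\alpha g$.

\paragraph{Step Three: Small Lags Grow Slowly.} Differentiating $w_i=r^*-\lambda_iu_i$ gives
\[
\cL w_i=-\lambda_i(1-\lambda_i)u_i/\alpha\le0 .
\]
Let $z$ be either $\bar z$ on $[0,T]$ or $x$ on $[t_*,T]$. Then
\[
u_i\le2+|z_i-P_iz|\le2+\sqrt B+\frac{P_i(z-z_i)^2}{4\sqrt B}.
\]
Together with \eqref{eq:psi}, this implies
\begin{align}\label{eq:w}
-\cL w_i\le\nu\,\cL\psi(z)_i,\qquad\nu:=3\sqrt B/\alpha .
\end{align}
For each field used below, the state values equal the pair values at actions minimizing $\bar z$. They are therefore bounded by the maximal pair value.

By \eqref{eq:w}, the field $-w-\nu\psi(\bar z)$ is a subsolution. It is nonpositive at time $0$, since $\lambda_i(0)u_i(0)\le2/h\le r^*$. Hence $-w_i\le\nu B$ on $[0,T]$.

On $[T-\alpha/2,T]$, now let
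\[
f=w-\theta x,\qquad\tilde f=-w-\ell^2\nu\,\psi(x).
\]
By \eqref{eq:Lz}, \eqref{eq:psi}, and \eqref{eq:w}, these are subsolutions with margins $\theta$ and $\ell^2\nu/3$. They satisfy $f+\tilde f\le0$, $M_f\le2$, and $M_{\tilde f}\le\nu B$.

We claim that $M_f(T)\le13\ell^8\sqrt B\,g$, and we may assume that $M_f(T)>0$. Apply Lemma~\ref{le:max} on $[T-\alpha/2,T-\alpha/4]$. If $W$ is positive at the right endpoint, then $M_f$ falls by at most $2$, and $M_{\tilde f}$ falls by at most $\nu B+2\le2\nu B$. The lost time is then at most $2/\theta+6B/\ell^2\le\alpha/8$. Thus, in either case, $W\le2\nu Be^{-\ell^4/8}\le g$ on $[T-\alpha/4,T]$.

For each $t$ in this last interval and each pair $i$, it follows that
\[
M_f(T)\le M_f(t)\le g-M_{\tilde f}(t)\le g+w_i(t)+\ell^2\nu\,x_i(t).
\]
Choose $i$ to minimize $x_i(t)$. For almost every $t$, $w_i(t)$ is the derivative of this minimum, which stays in $[0,m]$. Averaging over $t$ gives
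\[
M_f(T)\le g+(4/\alpha+\ell^2\nu)m\le13\ell^8\sqrt B\,g,
\]
as claimed. At time $T$, every pair satisfies
\[
\Delta_i+P_ix-x_i=r^*-u_i\le w_i\le\theta x_i+M_f(T),
\]
which proves Part (3). \qed

\subsection{A Concentration Inequality}
Let $\tau=\lceil\ell\tmix\rceil+1\le2\ell\tmix$. The following is a Bernstein inequality obtained by the usual blocking argument.

\begin{lemma}\label{le:conc}
Fix a pair $i$, times $j<k\le K$, and numbers $F>0$ and $0<\kappa\le1/(2F\tau)$. Let $f_j,\dots,f_{k-1}:\cS\to[-F,F]$ be $\cF_j$-measurable. With probability at least $1-2e^{-\ell}$,
\[
\sum_{l=j}^{k-1}\one_{\{I_l=i\}}f_l(S_l')\le D_i\sum_{l=j}^{k-1}\Big[P_if_l+2\kappa\big(P_if_l^2+\tau(P_if_l)^2\big)\Big]+\frac{3\ell}{\kappa}.
\]
\end{lemma}

\begin{proof}
Write $\one_l=\one_{\{I_l=i\}}$ and $v_l=P_if_l+\kappa P_if_l^2$, so that $|v_l|\le2F$. We use $e^y\le1+y+y^2$ for $|y|\le1$. It shows that $\exp(\kappa\sum_l\one_l(f_l(S_l')-v_l))$ has mean at most one. With probability at least $1-e^{-\ell}$, the left-hand side in the lemma is therefore at most $\sum_l\one_lv_l+\ell/\kappa$.

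Next, put $y_l=\kappa\tau v_l\in[-1,1]$ and $X_l=y_l\one_l-D_i(y_l+y_l^2)\le2$. For $l\ge j+\tau$, condition \eqref{eq:data} gives
\[
\mathbb E[e^{X_l}\mid\cF_{l-\tau+1}]\le\exp(2e^{-\ell}).
\]
Split the indices into their $\tau$ residue classes modulo $\tau$. In each class, bound the first term by $2$ and condition successively on the others. The exponential of the class sum then has mean at most $\exp(2+2Ke^{-\ell})\le e^3$. By convexity, $\mathbb E\exp(\sum_lX_l/\tau)\le e^3$. With probability at least $1-e^{-\ell}$, it follows that
\[
\sum_l\one_lv_l\le D_i\sum_l(v_l+\kappa\tau v_l^2)+(\ell+3)/\kappa .
\]
It remains to use $\kappa\tau v_l^2\le2\kappa\tau(P_if_l)^2+\kappa P_if_l^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:track}}\label{pf:track}
Subtracting $c$ does not change \eqref{eq:Z}, so we take $c=0$. The hypotheses on $z$ define an $\cF_{k_\circ}$-measurable event. We work on this event and set all test functions to zero outside it. In particular, $0\le z\le B$. Put $\eta=\ell B^2/h$. The lower bound on $h$ gives
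\begin{align}\label{eq:eta}
\eta\tau\le1/(\ell B^2).
\end{align}

\paragraph{Step One: An Error Envelope.} Define the field
\[
\Gamma=\frac{\psi(z)}{2B}+\ell\eta\big(H^2-(V^*)^2+3Bt\big).
\]
It satisfies $0\le\Gamma\le z/(2B)+\epsilon_0\le1$. By \eqref{eq:gap}, $P_iV^*-V^*(s_i)\le1$. Since $-H\le V^*\le0$, we have
\[
P_i(V^*)^2-V^*(s_i)^2\ge P_i\xi_i^2+2V^*(s_i)\big(P_iV^*-V^*(s_i)\big)\ge P_i\xi_i^2-2H .
\]
Combining this with \eqref{eq:psi} gives
\begin{align}\label{eq:Gamma}
\cL\Gamma_i\ge\frac{\lambda_i\Delta_i+1-\lambda_i}{4B}+\frac{\lambda_i}{8B^2}P_i(z-z_i)^2+\ell\eta\lambda_iP_i\xi_i^2+\ell\eta B .
\end{align}
We will prove that, for both signs $\sigma\in\{-1,1\}$,
\begin{align}\label{eq:claim}
\sigma\big(Z_k(i)-z_i(t_k)\big)\le\Gamma_i(t_k)\qquad\text{for all } i\text{ and } k_\circ\le k\le K.
\end{align}
This implies the proposition.

Fix $\sigma$ and $i$. Let $b(t)=(1-\lambda_i(t))/(16B)$ and
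\[
y(t,s)=\sigma\big[\Delta_i-r^*-\xi_i(s)+z(t,s)-z_i(t)\big]+\Gamma(t,s)-\Gamma_i(t)+b(t).
\]
The function $y$ is $\cF_{k_\circ}$-measurable, bounded by $2B$, and $CB$-Lipschitz in $t$. Using $P_i\xi_i=0$ and $\Delta_i\le H$, we get
\[
P_iy^2+\tau(P_iy)^2\le CP_i\xi_i^2+C\tau\big(1+H\Delta_i+P_i(z-z_i)^2\big).
\]
Compare this term by term with \eqref{eq:Gamma}, using \eqref{eq:eta} and $\tau\le B$. For any fixed absolute constant $C$ and large enough $C_0$, we obtain
\begin{align}\label{eq:pay}
C\eta\lambda_i\big(P_iy^2+\tau(P_iy)^2\big)+C\eta\tau+\frac{2(1-\lambda_i)}{\ell B}\le\cL\Gamma_i-b .
\end{align}

\paragraph{Step Two: Removing the Random Stepsizes.} Let
\[
a_l=\frac{\alpha}{N_l(i)+h},\qquad\bar a_l=\int_l^{l+1}\frac{\alpha\,dv}{D_iv+h},\qquad m_l=D_il+h=\frac{h}{1-\lambda_i(t_l)}.
\]
Note that $D_i\bar a_l=\int_{t_l}^{t_{l+1}}\lambda_i\,dt$. Lemma~\ref{le:conc}, with the constant functions $\pm1$ and $\kappa=\sqrt{\ell/(\tau m_l)}$, gives
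\[
|N_l(i)-D_il|\le7\sqrt{\ell\tau m_l}\le m_l/2 .
\]
Hence $\zeta_l=a_l/\bar a_l-1$ satisfies $|\zeta_l|\le16\sqrt{\ell\tau/m_l}$. Since $\tau\le2\ell H$,
\[
\frac{\zeta_l^2}{4\eta}\le\frac{64\tau(1-\lambda_i(t_l))}{B^2}\le\frac{1-\lambda_i(t_l)}{\ell B}.
\]
The inequality $\zeta_ly\le\eta y^2+\zeta_l^2/(4\eta)$ now gives
\[
a_ly(t_l,s)\le f_l(s):=\bar a_l\Big[y(t_l,s)+\eta\,y(t_l,s)^2+\frac{1-\lambda_i(t_l)}{\ell B}\Big].
\]
The functions $f_l$ are $\cF_{k_\circ}$-measurable. By \eqref{eq:eta}, the last two terms in the bracket add up to at most one.

\paragraph{Step Three: Concentration on Every Interval.} For $k_\circ\le j<k\le K$, apply Lemma~\ref{le:conc} to these functions with $F=3B\bar a_j$ and $\kappa=\eta/\bar a_j$. This choice is admissible by \eqref{eq:eta}, and $\kappa\bar a_l\le\eta$ for $l\ge j$. The additive term satisfies
\[
\frac{3\ell}{\kappa}\le\frac{3(1-\lambda_i(t_j))}{\ell B}\le b(t_j).
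\]
The $l$-th summand on the right-hand side of the lemma, including the factor $D_i$, is at most $D_i\bar a_l$ times the value at $t_l$ of
\[
P_iy+C\eta\big(P_iy^2+\tau(P_iy)^2+\tau\big)+\frac{1-\lambda_i}{\ell B}.
\]

We convert the sum into an integral. For $t\in[t_l,t_{l+1}]$, we have $\lambda_i(t)\le2l/h$ and $t-t_l\le\alpha/l$. Hence
\[
\lambda_i(t)\,|y(t,s)-y(t_l,s)|\le CB\alpha/h\le\eta .
\]
Since $\eta\tau B\le1$, the corresponding error in the quadratic terms is at most $C\eta$. Also, $1-\lambda_i(t_l)\le2(1-\lambda_i(t))$. Using \eqref{eq:pay}, we conclude that
\begin{align}\label{eq:interval}
\sum_{l=j}^{k-1}a_l\one_{\{I_l=i\}}y(t_l,S_l')\le\int_{t_j}^{t_k}\big(\lambda_iP_iy+\cL\Gamma_i-b\big)\,dt+b(t_j).
\end{align}
A union bound over the events in Steps Two and Three shows that \eqref{eq:interval} holds for all $\sigma,i,j,k$ with probability at least $1-8|\cS||\cA|K^2e^{-\ell}\ge1-e^{-\ell/2}$.

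\paragraph{Step Four: A Last-Crossing Argument.} On this event, we prove \eqref{eq:claim} by induction on $k$. It holds at $k_\circ$. Suppose that it holds at all times $l$ with $k_\circ\le l<k$. The maps $v\mapsto v\pm\psi(v)/(2B)$ are increasing on $[0,B]$, so taking minima over actions gives
\[
\sigma\big(Z_l(s)-z(t_l,s)\big)\le\Gamma(t_l,s)\qquad\text{for all states } s.
\]
For the fixed pair $i$, let
\[
E_l=\sigma\big(Z_l(i)-z_i(t_l)\big)-\Gamma_i(t_l)+b(t_l).
\]
At the initial time, $\Gamma_i\ge3z_i/(8B)\ge b$ by the hypothesis on $z$. Thus $E_{k_\circ}\le0$.

By the induction hypothesis, $\sigma$ times the bracket in \eqref{eq:Z} at time $l$ is at most $y(t_l,S_l')-E_l$. By the definitions of $y$ and $\cL$,
\[
\sigma(r^*-\dot z_i)-\dot\Gamma_i=-\lambda_iP_iy-\cL\Gamma_i+\lambda_ib .
\]
For $k_\circ\le l<k$, it follows that
\begin{align*}
E_{l+1}\le{}&\big(1-a_l\one_{\{I_l=i\}}\big)E_l+a_l\one_{\{I_l=i\}}y(t_l,S_l')\\
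&-\int_{t_l}^{t_{l+1}}\big(\lambda_iP_iy+\cL\Gamma_i-b\big)\,dt+b(t_{l+1})-b(t_l).
\end{align*}
Let $j$ be the last index before $k$ with $E_j\le0$. Since $0\le a_l\le1$, the first term on the right is nonpositive for $l=j$ and is at most $E_l$ for $j<l<k$. Summing over $j\le l<k$ and applying \eqref{eq:interval} gives $E_k\le b(t_k)$. This is \eqref{eq:claim} at time $k$. \qed

\end{document}
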